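# The Query Complexity of Scoring Rules: A Short Proof and a Tight Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strictly proper scoring rule pays an expert so that her best strategy is to report her true distribution over $n$ states. Azar and Micali proved that a deterministic and individually rational rule of this kind must read more than $n/4$ of the reported probabilities. Their proof rests on Mantel's theorem and on the McCarthy–Savage characterization of the logarithmic rule.

We give a short, self-contained proof that needs neither result: we choose three states by counting, and compute one difference of expected rewards in two ways. The same proof raises the bound to $n/2$ and applies to every real-valued rule. We also give a bounded rule showing that $n/2$ is optimal.

## 1 Introduction

**A motivating example.** A league asks an analyst to forecast which of 40 games the home team will win. There are $2^{40}$ possible outcomes. The analyst can describe her forecast by a short program that returns the probability of any given outcome. But if the league must run the program on a constant fraction of the outcomes to work out her fee, the short description is of little help.

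**Paying for a forecast.** Let $\Omega$ be a set of $n\ge 2$ states. An expert reports a distribution $\mathcal X$ on $\Omega$, a state $\omega$ is drawn from the true distribution $\mathcal D$, and the expert receives a real number $S(\mathcal X,\omega)$. The function $S$ is a *scoring rule*. Both distributions may give probability zero to some states.

### 1.1 Three Properties of Scoring Rules

**Truthfulness.** The rule $S$ is *strictly proper* if, whenever $\mathcal X\ne\mathcal D$,
$$\sum_{\omega}\mathcal D(\omega)S(\mathcal D,\omega)>\sum_{\omega}\mathcal D(\omega)S(\mathcal X,\omega).$$

**Individual rationality.** The rule is *individually rational* if all its rewards are positive.

**Query efficiency.** Each reward should be computable from few of the reported probabilities. Section 3 makes this precise.

### 1.2 Our Results

The main theorem of Azar and Micali [2] says that no deterministic, strictly proper rule making $k\le n/4$ queries is individually rational. They ask whether this bound can be improved.

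Our first theorem shows that every deterministic, strictly proper rule needs $k\ge n/2$ queries. It contains their theorem, and its proof uses only the pigeonhole principle and the Riemann integral of an increasing function. We make no assumption of continuity or differentiability.

Our second theorem gives a matching rule. It plays no part in the proof of the first.

## 2 Prior Work

### 2.1 The Original Lower Bound

Azar and Micali [2] apply Mantel's theorem [8] to find three states, none of which queries another. On distributions supported on these states the rule is *local*: each reward depends only on the probability of the realized state. They then invoke the McCarthy–Savage lemma [9, 12] to conclude that the rule is logarithmic there, and so unbounded below. Their appendix sketches this lemma for differentiable rules, using Lagrange multipliers and a differential equation. Characterizations without differentiability are also known [1, 5]. We know of no other proof of their theorem.

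We keep their idea of restricting to three states. The difference is that we need only *two* of the three rewards to be local, while the third may be arbitrary. Finding a triangle is thus replaced by finding a single pair, which removes the graph theory and gains the factor of two. We also reach the contradiction without determining the form of the rule, so no characterization is needed.

### 2.2 Expected Rewards and Locality

The rewards of a proper rule are the slopes of its expected reward function. This idea is due to McCarthy [9], Savage [12], and Hendrickson and Buehler [7]. Recovering such a function by integrating incentive inequalities is familiar from Myerson's work on auctions [10]. Pruss [11] gives a related integral formula for two states without assuming continuity. We derive the little that we need directly.

Dawid, Lauritzen and Parry [4] use the symmetry of mixed partial derivatives to study continuously differentiable rules on distributions of full support. Under a separation condition on the queried sets, they show that a query from one state to another is useless unless it is reciprocated. Our computation in two ways is an integrated form of that symmetry. After a change of variables, the identity it produces is an instance of the fundamental equation of information [1, 13], here with two unknown functions. We use no result about that equation.

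## 3 The Impossibility Theorem

**Definition 1.** *A deterministic scoring rule $S$ has* query complexity $k$ *if every state $\omega$ has a set $N(\omega)\subseteq\Omega$ of at most $k$ states such that $S(\mathcal X,\omega)=S(\mathcal Y,\omega)$ whenever $\mathcal X$ and $\mathcal Y$ agree on $N(\omega)$. We say that $\omega$* queries *the states in $N(\omega)$.*

The definition in [2] requires
$$S(\mathcal X,\omega)=g\big(\mathcal X(q_1(\omega)),\dots,\mathcal X(q_k(\omega))\big)$$
for a single function $g:[0,1]^k\to\mathbb R$. Every such rule satisfies Definition 1 with $N(\omega)=\{q_1(\omega),\dots,q_k(\omega)\}$.

**Theorem 1.** *Every deterministic, strictly proper scoring rule with query complexity $k$ satisfies $k\ge n/2$. In particular, for $k\le n/4$ there is no deterministic $k$-query rule that is strictly proper and individually rational.*

### 3.1 Proof of Theorem 1

Suppose that $S$ is strictly proper and $2k<n$.

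**Choosing three states.** Every state $\omega$ queries itself. Otherwise, since $k\le n-2$, some second state $\omega'$ also lies outside $N(\omega)$, and an expert who is certain of $\omega$ loses nothing by reporting the point mass at $\omega'$.

Hence at most $n(k-1)<\binom n2$ pairs of distinct states have one member querying the other. Choose distinct states $\alpha,\beta$, neither of which queries the other. Since $2k<n$, there is a third state $\gamma\notin N(\alpha)\cup N(\beta)$.

For $s,t\ge0$, let $\mathcal X_{s,t}$ be the distribution on $\alpha,\beta,\gamma$ with probabilities in the ratio $s:t:1$. Its reward at $\alpha$ depends only on the probability of $\alpha$, or equivalently on the odds $s/(1+t)$. Likewise its reward at $\beta$ depends only on $t/(1+s)$. So there are functions $f,h:[0,\infty)\to\mathbb R$ with
$$S(\mathcal X_{s,t},\alpha)=f\Big(\frac{s}{1+t}\Big),\qquad S(\mathcal X_{s,t},\beta)=h\Big(\frac{t}{1+s}\Big).$$

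**Using truthfulness.** The expected reward for truthfully reporting $\mathcal X_{s,t}$, multiplied by $1+s+t$, is
$$\Phi(s,t)=s\,S(\mathcal X_{s,t},\alpha)+t\,S(\mathcal X_{s,t},\beta)+S(\mathcal X_{s,t},\gamma).$$
For $s'\ne s$, an expert who believes $\mathcal X_{s',t}$ loses by reporting $\mathcal X_{s,t}$. That is, $\Phi(s',t)>\Phi(s,t)+(s'-s)f\big(\frac s{1+t}\big)$. Applying this in both directions gives, for $s<s'$,
$$f\Big(\frac{s}{1+t}\Big)<\frac{\Phi(s',t)-\Phi(s,t)}{s'-s}<f\Big(\frac{s'}{1+t}\Big).\tag{1}$$
Thus $f$ is strictly increasing, and by symmetry so is $h$. Put $F(x)=\int_0^x f$ and $H(x)=\int_0^x h$.

Multiply (1) by $s'-s$ and sum over a partition of an interval. This traps the increment of $\Phi(\cdot,t)$ between the lower and upper Riemann sums of $r\mapsto f\big(\frac r{1+t}\big)$, so the increment equals the integral. The same holds in the other variable. Therefore
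$$\Phi(s,t)-\Phi(0,t)=(1+t)F\Big(\frac{s}{1+t}\Big),\qquad \Phi(s,t)-\Phi(s,0)=(1+s)H\Big(\frac{t}{1+s}\Big).\tag{2}$$

**Computing in two ways.** Let $t>0$ and $u=1/(1+t)$. Use (2) to compute $\Phi(1,t)-\Phi(0,0)$, first through the corner $(1,0)$ and then through the corner $(0,t)$:
$$F(1)+2H(t/2)=H(t)+(1+t)F(u).$$
Rearranging and dividing by $t$ gives an identity among four averages:
$$\frac{F(1)-F(u)}{1-u}-F(1)\;=\;\frac{H(t)}{t}-\frac{H(t/2)}{t/2}.\tag{3}$$

Now let $t\downarrow0$. Both averages on the right tend to the one-sided limit $h(0^+)$, which is finite because it lies between $h(0)$ and $h(1)$. So the right side tends to $0$. The left side tends to $f(1^-)-\int_0^1 f$, which is positive because $f$ is strictly increasing. This is a contradiction. ∎

**A remark on the logarithmic rule.** The rule $\ln\mathcal X(\omega)$ makes one query, but takes the value $-\infty$ and so falls outside the theorem. For this rule $f(r)=h(r)=\ln\frac r{1+r}$. Identity (3) still holds, but $h(0^+)=-\infty$, and both sides tend to $\ln 2$.

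## 4 A Matching Scoring Rule

We now show that Theorem 1 is tight. We split $\Omega$ into two blocks, elicit the masses of the blocks with Brier's rule [3], and elicit the proportions within each block with the spherical rule [6]. Both ingredients are standard. Sums of rules on blocks, and Brier's rule on a partition into two blocks, appear in [4, Section 3.3 and Example 5.1].

**Theorem 2.** *There is a deterministic, strictly proper scoring rule with rewards in $[1,3]$ and query complexity $\lceil n/2\rceil$. For even $n$, it is given by a single function $g$, as required in [2].*

*Proof.* Partition $\Omega$ into blocks $B_1,B_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Write $\mathcal X_i$ for the restriction of $\mathcal X$ to $B_i$, and $\|\cdot\|$ for the Euclidean norm. We read $0/0$ as $0$.

> **Two-Block Scoring Rule**
>
> Given a report $\mathcal X$ and a realized state $\omega\in B_i$:
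>
> 1. Query $\mathcal X$ at $\omega$ and at the other states of $B_i$.
> 2. Pay $\displaystyle S(\mathcal X,\omega)=2+\frac{\mathcal X(\omega)}{\|\mathcal X_i\|}-\big(1-\mathcal X(B_i)\big)^2$.

The rule makes at most $\lceil n/2\rceil$ queries and pays between $1$ and $3$. For even $n$, it is computed at every state by $g(z)=2+z_1/\|z\|-(1-\sum_j z_j)^2$.

Let $\mathcal D$ be the true distribution, and put $d=\mathcal D(B_1)$ and $x=\mathcal X(B_1)$. The expected reward is
$$2-d(1-d)-(x-d)^2+\sum_{i=1}^2\frac{\langle\mathcal D_i,\mathcal X_i\rangle}{\|\mathcal X_i\|}.$$
By the Cauchy–Schwarz inequality this is at most $2-d(1-d)+\|\mathcal D_1\|+\|\mathcal D_2\|$, which is its value at $\mathcal X=\mathcal D$.

Equality requires $x=d$, so that $\mathcal X$ and $\mathcal D$ give each block the same mass. On a block of mass zero, both vanish. On a block of positive mass, equality also requires $\mathcal X_i$ to be proportional to $\mathcal D_i$, and hence equal to it. Thus $\mathcal X=\mathcal D$ is the only optimal report. ∎

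## 5 Final Remarks

Under Definition 1, the least query complexity of a deterministic, strictly proper rule is exactly $\lceil n/2\rceil$. The answer is the same whether rewards must be real, positive or bounded. Under the narrower definition of [2], the lower bound holds for all $n\ge2$ and is attained for all even $n$, including every state space $\{0,1\}^m$ with $m\ge1$.

As in [2], the queried states depend only on the realized state, and truthfulness is required for all distributions. Far fewer queries suffice if only distributions of full support are allowed [4], and two suffice if the rule may use randomness [2].
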